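# LoPPE: Local Preference-based Pure Exploration at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In Preference-based Pure Exploration (PrePEx), a learner samples $K$ arms whose $L$-dimensional rewards are ordered by a cone, and must report what is Pareto optimal with error probability at most $\delta$. Das, Shukla and Basu (2025) state an asymptotic optimality theorem for polyhedral cones and exponential families. Its finite-confidence form contains a factor $e^K$, its characteristic time can be infinite on easy instances, and its output does not determine the Pareto optimal policies. We remove these three limitations. First, we show that the cheapest way to change the set of Pareto optimal policies moves at most $L+1$ arms, and we compute it exactly for Gaussian rewards. We then design an algorithm, LoPPE, that identifies all Pareto optimal policies. For Gaussian rewards, fixed $\varepsilon>0$ and every $\delta$, it takes
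$$(1+\varepsilon)\,\mathcal T\log(1/\delta)+\tilde O\big(L^3(\mathcal T+K)\big)$$
samples in expectation, where $\mathcal T$ is the true characteristic time. The bound extends to exponential families. For the set of Pareto optimal arms, the remainder gains a factor $K$, which we prove unavoidable. The number of optimisation calls does not depend on $\delta$.

## 1 Introduction

In fixed-confidence pure exploration, an experimenter chooses which distribution to sample next and stops once a question about the means can be answered reliably. For many questions, the optimal sample size is $\mathcal T\log(1/\delta)$ to first order, where the characteristic time $\mathcal T$ solves a max-min problem (Garivier and Kaufmann, 2016). To use this theory, one needs to solve that problem and to know how small $\delta$ must be before the first-order term dominates.

**PrePEx: Motivation.** With several objectives there are two natural questions. One asks for the Pareto optimal *arms*. The other asks for the Pareto optimal *policies*, that is, the distributions over arms whose mean reward is undominated. The second question matters whenever a population can be split between treatments. It is also the task in Definition 5 of Das et al. (2025), who call this set of policies the Pareto front. Neither answer determines the other, so we treat both.

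**PrePEx: Related Works.** Auer et al. (2016) and Ararat and Tekin (2023) give gap-based bounds for Pareto arms, which do not attain the optimal constant. For the positive orthant and Gaussian rewards, that constant is attained asymptotically by Crepon et al. (2024) and Kone et al. (2025). Xue et al. (2026) attain it for Gaussian vector bandits and any finite set of answers, by solving the max-min problem exactly before each sample. Thus, for Gaussians, the limit as $\delta\to0$ is already known if computation is ignored.

Shukla and Basu (2024) formulate PrePEx in policy space, and Das et al. (2025) build the FraPPE algorithm on their lower bound. The main guarantee of FraPPE (their Lemma 2 and Appendix E.4) is the result we improve. Remark 1 explains why its benchmark also has to be replaced.

General finite-confidence bounds are available for scalar rewards (Degenne et al., 2019; Poiani et al., 2025). The bound of Poiani et al., for instance, contains a term $K^4$ and grows superlinearly in $\mathcal T$.

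| Method | Target | Cone, rewards | Remainder | Work per sample |
|---|---|---|---|---|
| Crepon et al. (2024) | arms | orthant, isotropic Gaussian | $o(\log\frac1\delta)$ | $O(K^{L+1})$, $L$ fixed |
| Xue et al. (2026) | any | any, Gaussian | $o(\log\frac1\delta)$ | exact max-min |
| FraPPE, as stated | arms | polyhedral, exponential family | contains $e^K$ | $O(KL\min\{K,L\})$ |
| LoPPE | arms | polyhedral, exponential family | $\tilde O(KL\bar{\mathcal T})$ | $O(L)$ |
| LoPPE | front | polyhedral, exponential family | $\tilde O(L^3\bar{\mathcal T})$ | $O(L)$ |

*Table 1. For Gaussians, $\bar{\mathcal T}=\mathcal T+K$. The last two rows have leading term $(1+\varepsilon)\mathcal T\log(1/\delta)$, with $\varepsilon$ and the curvature bound $\kappa$ of Assumption 1 fixed. Their work is amortised as $\delta\to0$.*

**Contributions.** *Can a PrePEx algorithm reach the optimal constant at moderate confidence levels, for arbitrary polyhedral cones and beyond Gaussian rewards?* For the front the answer is yes.

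(1) **Local Structure:** A closest instance with a different front moves at most $L+1$ arms (Theorem 2). For Gaussian rewards it is obtained from eigenvectors of small scatter matrices (Theorem 3).

(2) **Optimality at Finite Confidence:** Locality tells us which $2(L+1)$ arms to explore after each optimisation step. For the front, this gives a remainder equal to $\bar{\mathcal T}$ times a factor that is only polylogarithmic in $K$ (Theorem 4).

(3) **A Separation:** For Pareto arms, LoPPE has an extra factor $K$ in its remainder, and every algorithm must pay this factor (Proposition 2).

## 2 Problem Formulation: Pareto Arms and the Pareto Front

**Notations.** We write $[K]=\{1,\dots,K\}$ with $K\ge2$, $\Delta_K$ for the simplex, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B(x,r)$ for a closed ball. Instances $M$ and $\Lambda$ are $L\times K$ matrices with columns $\mu_k$ and $\lambda_k$. The symbol $\tilde O$ hides factors polylogarithmic in $K$, $L$, $\bar{\mathcal T}$ and $\log(e/\delta)$.

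**Problem Formulation.** Pulling arm $k$ returns an independent reward with mean $\mu_k\in\Theta$.

**Assumption 1 (Exponential Family).** Rewards come from a regular natural exponential family on $\mathbb R^L$, with densities $\exp(\theta^\top x-\psi(\theta))$. The set $\Theta$ lies in the open mean space, and is either $\mathbb R^L$ or a compact axis-parallel box with non-empty interior. For means in $\Theta$, the covariance lies between $\kappa^{-1}I$ and $I$, where $\kappa\ge1$ is known.

After rescaling, this covers every regular minimal natural family on a compact box. Gaussians with a known non-singular covariance can be whitened, which replaces the cone by another polyhedral cone. They then have $\Theta=\mathbb R^L$ and $\kappa=1$.

The KL divergence $d(x,y)$ between the members with means $x$ and $y$ is the Bregman divergence of $\varphi=\psi^*$. Since $I\preceq\nabla^2\varphi\preceq\kappa I$ on $\Theta$,
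$$\tfrac12\|x-y\|^2\le d(x,y)\le\tfrac\kappa2\|x-y\|^2 .$$

The preference cone $\mathcal C=\{x:Wx\ge0\}$ has non-empty interior and contains no line. Its dual cone is $\mathcal C^+$. We are given its facets and extreme rays, $m$ in total. A vector $y$ *dominates* $x$ if $y-x\in\mathcal C\setminus\{0\}$.

**Definition 1 (Targets).** The *Pareto arms* $\mathcal P(M)$ are the arms dominated by no other arm. The *Pareto front* $\Pi^{\mathrm P}(M)$ is the set of $\pi\in\Delta_K$ such that $M\pi$ is dominated by no $M\pi'$ with $\pi'\in\Delta_K$.

The efficient solutions of a multi-objective linear program are exactly the maximisers of strictly positive weighted sums (Isermann, 1974). Applying this to the objectives $WM\pi$ shows that $\pi\in\Pi^{\mathrm P}(M)$ if and only if its support belongs to
$$\mathcal F(M)=\{S\neq\emptyset:\ S\subseteq\operatorname{argmax}_k z^\top\mu_k\text{ for some }z\in\operatorname{int}\mathcal C^+\}.$$
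We therefore identify the front with this finite family.

For example, take $\mathcal C=\mathbb R^2_+$ and the arms $(1,0),(0,1),(a,a)$. The values $a=0.4$ and $a=0.6$ give the same Pareto arms and different fronts. The values $a=0.4$ and $a=-1$ give the same front and different Pareto arms.

**Definition 2 (Correctness).** Let $\Psi$ be $\mathcal P$ or $\mathcal F$. An algorithm with stopping time $\tau_\delta$ is *$(1-\delta)$-correct* if, for every $M\in\Theta^K$, the probability that it stops with an output other than $\Psi(M)$ is at most $\delta$.

**Lower Bound.** An *alternative* to $M$ is an instance $\Lambda\in\Theta^K$ with $\Psi(\Lambda)\ne\Psi(M)$. For weights $w\in\mathbb R_+^K$, the *cost* of $\Lambda$ is $\sum_kw_kd(\mu_k,\lambda_k)$. Define
$$f(w|M)=\inf_{\Psi(\Lambda)\ne\Psi(M)}\sum_kw_kd(\mu_k,\lambda_k),\qquad \mathcal T^{-1}=\max_{\omega\in\Delta_K}f(\omega|M).\tag{1}$$
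The maximum is attained because $f(\cdot|M)$ is upper semicontinuous.

**Theorem 1 (Lower Bound; Kaufmann et al., 2016; Garivier and Kaufmann, 2016).** *Every $(1-\delta)$-correct algorithm satisfies $\mathbb E[\tau_\delta]\ge\mathcal T\log\frac1{2.4\delta}$.*

**Remark 1 (The Benchmark of FraPPE).** Das et al. use a different characteristic time, in which the divergence is scalarised and then minimised over preferences. For Gaussians, their Appendix B.3 evaluates its inverse as
$$\max_\omega\ \min_{(i,j)}\ \min_{z\in\mathcal C^+\setminus\{0\}}\frac{(z^\top(\mu_i-\mu_j))^2}{2z^\top\Sigma z\,(1/\omega_i+1/\omega_j)},$$
where $i$ is a Pareto arm and $j$ is a neighbour of $i$. Take $\mathcal C=\mathbb R_+^2$ and the arms $(1,0),(0,1),(\frac12,-1)$.

- If neighbours are adjacent on the front (their Definition 6), the pair $(1,2)$ and $z\propto(1,1)$ give zero.
- If neighbours are the non-Pareto arms (their Algorithm 1), the pair $(2,3)$ and $z\propto(4,1)$ give zero.

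Their characteristic time is thus infinite here, and the upper bound is vacuous. It cannot be a lower bound either, since Theorem 4 solves this instance with finitely many samples in expectation. We use (1) throughout and rely on none of their results.

## 3 Structural Reduction to Local Alternatives

Let $\mathcal B$ be the closed set of instances in $\Theta^K$ at which $\Psi$ is not locally constant. Every point of $\mathcal B$ is a limit of alternatives to $M$. Conversely, the segment from $M$ to any alternative meets $\mathcal B$, and $d(x,\cdot)$ is non-decreasing along rays from $x$. Hence
$$f(w|M)=\inf_{\Lambda\in\mathcal B}\sum_kw_kd(\mu_k,\lambda_k).\tag{2}$$
In particular, $\mathcal T<\infty$ exactly when $M\notin\mathcal B$. Proofs for this section are in Appendices A and B.

### 3.1 Structure of the Boundary

**Definition 3 (Critical Instances).** A non-empty set $S\subseteq[K]$ is

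- *exposed* in $\Lambda$ if $S\subseteq\operatorname{argmax}_kz^\top\lambda_k$ for some unit vector $z\in\mathcal C^+$;
- *comparable* in $\Lambda$ if $\Lambda v\in\mathcal C$ for some $v\ne0$ supported on $S$ with $\sum_kv_k=0$.

The instance $\Lambda$ is *critical* if some set is both exposed and comparable.

Comparability means that two distinct policies on $S$ have ordered mean rewards. It passes to supersets. Any $L+1$ points of a hyperplane are affinely dependent, so *an instance with $L+1$ exposed arms on one hyperplane is critical*.

**Lemma 1.** *For the front, $\mathcal B$ is the set of critical instances in $\Theta^K$.*

### 3.2 Structure of the Closest Alternative

A *local witness* for $M$ is a triple $(\Lambda,S,z)$ such that $\Lambda\in\Theta^K$, $|S|\le L+1$, the set $S$ is comparable and exposed by $z$ in $\Lambda$, and $\lambda_k=\mu_k$ for all $k\notin S$.

**Theorem 2 (Locality).** *For every $M\in\Theta^K$ and every critical $\Lambda\in\Theta^K$, there is a local witness $(\Lambda',S,z)$ for $M$ with $\lambda'_k\in[\mu_k,\lambda_k]$ for all $k$.*

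So, for the front, the infimum in (2) can be taken over local witnesses, whatever the weights, the cone and the reward family. A related idea in computational geometry is the tolerance of a structure (Abellanas et al., 1994), which measures the smallest perturbation that changes it.

From now on, set
$$q=L+1\ \text{ for the front},\qquad q=K\ \text{ for Pareto arms}.$$
Estimation errors affect $f$ through only $q$ arms at a time.

**Lemma 2 (Stability).** *For all $M,M'\in\Theta^K$ and $w\ge0$,*
$$\Big|\sqrt{f(w|M')}-\sqrt{f(w|M)}\Big|\le\kappa\max_{|U|\le q}\Big(\frac12\sum_{k\in U}w_k\|\mu_k-\mu_k'\|^2\Big)^{1/2}.$$

### 3.3 Computing the Closest Alternative

We count operations on real numbers. We allow exact roots of univariate polynomials and evaluation of $d$.

For $w>0$ and $S\subseteq[K]$, let $\bar\mu_S$ be the $w$-weighted average of the means in $S$, and let
$$\Gamma_S=\sum_{k\in S}w_k(\mu_k-\bar\mu_S)(\mu_k-\bar\mu_S)^\top .$$
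For a face $G$ of $\mathcal C$, let $P_G$ be the orthogonal projection onto $G^\perp$. Call $(S,G)$ *admissible* if $P_G\Gamma_SP_G$ has a least positive eigenvalue $\sigma^2_{S,G}$, this eigenvalue is simple, and one of its two unit eigenvectors $z$ satisfies
$$z\in\mathcal C^+,\qquad z^\top\mu_j\le z^\top\bar\mu_S\ \ (j\notin S),\qquad \Gamma_Sz-\sigma_{S,G}^2z\in\mathcal C\cup(-\mathcal C).\tag{3}$$

**Theorem 3 (Spectral Formula).** *Consider the front, with identity-covariance Gaussian rewards and $\Theta=\mathbb R^L$. For $M\notin\mathcal B$ and $w>0$,*
$$f(w|M)=\tfrac12\min\big\{\sigma_{S,G}^2:\ (S,G)\text{ admissible},\ S=F\cup\{k\},\ F\in\mathcal F(M),\ k\in[K]\big\}.$$
*A minimising pair gives a cheapest local witness through*
$$\lambda_k=\mu_k-\big(z^\top(\mu_k-\bar\mu_S)\big)z\quad(k\in S),\qquad\lambda_k=\mu_k\quad(k\notin S).\tag{4}$$

The family $\mathcal F(M)$ is closed under non-empty subsets, so it can be listed with $K(|\mathcal F(M)|+1)$ linear programs. For a fixed cone, each of these takes $O(K)$ operations (Megiddo, 1984), as does each check of (3). The formula therefore costs $O(K^2|\mathcal F(M)|)$. The members of $\mathcal F(M)$ span distinct faces of the convex hull of the means, so $|\mathcal F(M)|=O(K^{\lfloor L/2\rfloor})$ (McMullen, 1970).

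In the remaining cases an approximation suffices. An **oracle** takes $M\in\Theta^K$, $w>0$, $\varepsilon\in(0,1]$ and $T\geq 1$. It returns a local witness (for the front) or an alternative (for Pareto arms) whose vector $g=(d(\mu_k,\lambda_k))_k$ satisfies
$$\langle w,g\rangle\le(1+\varepsilon)f(w|M)+\varepsilon/T.\tag{5}$$
By (1) and (2), it also satisfies $f(u|M)\le\langle u,g\rangle$ for every $u\ge0$.

**Proposition 1 (General Oracle).** *Under Assumption 1, for either target, there is an oracle using $(m\kappa KL/\varepsilon)^{O(L^2)}\log(2+Tf(w|M))$ operations.*

## 4 Algorithm Design: Local Exploration with Multiplicative Weights

### 4.1 Choosing the Arms to Explore

A witness computed from empirical means may be useless for the true means, because poorly estimated arms may in fact lie above its hyperplane. There can be up to $K$ such arms. The next lemma shows that it is enough to examine $L+1$ of them.

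Let $(\Lambda,S,z)$ be a local witness for $\hat M$, let $c=\max_kz^\top\lambda_k$, and let $r_1,\dots,r_K$ be confidence radii. Put
$$I=\{k\notin S:z^\top\hat\mu_k+r_k>c\}.$$
If $|I|\le L$, let $I'=I$. Otherwise, let $I'$ consist of $L+1$ elements of $I$ with the largest radii. The *exploration set* is $A=S\cup I'$, so $|A|\le2q$.

**Lemma 3 (Local Optimism).** *Consider the front. Suppose that $\|\mu_k-\hat\mu_k\|\le r_k$ and $\mathbb B(\hat\mu_k,2r_k)\subseteq\Theta$ for all $k$. With $g_k=d(\hat\mu_k,\lambda_k)$, every $u\ge0$ satisfies*
$$\sqrt{f(u|M)}\le\sqrt{\langle u,g\rangle}+3\kappa\sqrt q\,\max_{k\in A}\sqrt{u_k}\,r_k .$$

### 4.2 LoPPE

Given $\delta\in(0,1)$ and $\varepsilon\in(0,1/30]$, set
$$\ell=\log\frac e\delta,\qquad\eta=\frac{\varepsilon^2}K,\qquad R=\Big\lceil\frac{K\log(3K)}{\varepsilon^3}\Big\rceil,\qquad n_0=\Big\lceil\frac2{\varepsilon^2}\Big\rceil,$$
$$\gamma=3+\frac L2\log\frac{13\kappa L}\varepsilon,\qquad\beta=\gamma+\log\big(4\ell K(R+2)\big).$$

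**Algorithm 1: LoPPE.** Run the following phases for $j=1,2,\dots$, each on fresh samples.

1. **Initialise.** Set $T=T_j=2^jK$ and $b=\lceil36\kappa^2q\beta T/K\rceil$. A *batch* is $b$ samples of one arm. Draw $n_0$ batches of every arm, and let $p\in\Delta_K$ be uniform.
2. **Learn.** For $t=1,\dots,R$:
   - (a) Let $\hat M_t$ be the empirical means, $n_k$ the number of batches of arm $k$, and $r_k=\sqrt{4\beta/(bn_k)}$. If some $\mathbb B(\hat\mu_k,2r_k)\not\subseteq\Theta$, end the phase.
   - (b) Set $w_t=p+(\varepsilon/K)\mathbf 1$ and call the oracle at $(\hat M_t,w_t)$ to get $g_t$. Put $V_t=\langle w_t,g_t\rangle$ and $h_t=g_t/V_t$, with $h_t=0$ if $V_t=0$.
   - (c) Multiply each $p_k$ by $1+\eta h_{t,k}$ and normalise.
   - (d) For the front only, draw one batch of each arm in the exploration set $A_t$.
3. **Select.** Let $(w,V)$ be a pair $(w_t,V_t)$ with the largest $V_t$. If $V<4/T$, end the phase.
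4. **Test.** Put
$$c_j=\frac{\log(2j^2/\delta)+q(\gamma+\log K)}{1-\varepsilon},\qquad n=\frac{c_j+2\kappa^2q\beta/\varepsilon^2}{(1-8\varepsilon)V}.$$
Draw $N_k=\lceil nw_k\rceil+bn_0$ fresh samples of each arm $k$, with empirical means $\tilde M$. If $\tilde M\in\Theta^K$ and the oracle at $(\tilde M,w)$ gives $\langle w,g\rangle\ge(1-6\varepsilon)V$, stop and recommend $\Psi(\tilde M)$.

**Component 1: Sampling Rule.** Step 2 plays a learner against a best response, as in Degenne et al. (2019). Normalised gains with a uniform floor are borrowed from Helmbold et al. (1998). Charging unreliable rounds to under-sampled arms follows the analysis of LUCB (Kalyanakrishnan et al., 2012). The new element is the exploration set of Lemma 3.

**Component 2: Stopping and Recommendation Rules.** Step 4 is a generalised likelihood ratio test on fresh data, in the explore-then-verify style of Karnin (2016). For the front, Theorem 2 lets its threshold pay for only $L+1$ arms.

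**Sample Complexity.** The following is our main result. It is proved in Appendices C and D.

**Theorem 4 (Correctness and Sample Complexity).** *Under Assumption 1, for either target, LoPPE is $(1-\delta)$-correct.*

*Let $M\notin\mathcal B$ have all its means at distance at least $\rho>0$ from the boundary of $\Theta$, with $\rho=\infty$ if $\Theta=\mathbb R^L$. Put $\bar{\mathcal T}=\mathcal T+K(1+\rho^{-2})$. Then, for all $\delta\in(0,1)$ and $\varepsilon\in(0,1/30]$,*
$$\mathbb E[\tau_\delta]\le(1+30\varepsilon)\,\mathcal T\log\frac1\delta+O\Big(\bar{\mathcal T}\big(D+\log\log(2\bar{\mathcal T})\big)\Big),$$
*where*
$$D=\begin{cases}\kappa^2\beta L^2\log(3K)/\varepsilon^3&\text{for the front},\\ \kappa^2\beta K/\varepsilon^2&\text{for Pareto arms},\end{cases}\qquad\beta=O\Big(L\log\frac{\kappa L}\varepsilon+\log(K\ell)\Big).$$
*The expected number of oracle calls is $O(\varepsilon^{-3}K\log(3K)\log(2\bar{\mathcal T}/K))$. All implied constants are universal.*

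Consider the Gaussian front with $\mathcal T\ge K$. LoPPE is within a factor $\tilde O(L^3)$ of Theorem 1 for every $\delta\le1/4$. For fixed $\varepsilon$, it is within a factor $1+O(\varepsilon)$ as soon as $\log(1/\delta)$ exceeds $\tilde O(L^3)$.

No such statement is possible for Pareto arms.

**Proposition 2 (The Factor $K$ Is Necessary).** *Consider Pareto arms with $\mathcal C=\mathbb R^3_+$ and identity-covariance Gaussian rewards. Let $K>16000$ and $\log(1/\delta)=(K-1)/4000$. For every $(1-\delta)$-correct algorithm, there is an instance with $2K\le\mathcal T\le12K$ on which $\mathbb E[\tau_\delta]\ge20\,\mathcal T\log(1/\delta)$.*

On these instances, the excess over $2\mathcal T\log(1/\delta)$ is $\Omega(K\bar{\mathcal T})$. Theorem 4 with $\varepsilon=1/30$ matches this up to a factor $\log K$.

**Computational Complexity.** Apart from oracle calls and listing the output, LoPPE uses $O(L)$ operations per sample and $O(KL)$ per learning round. Infrequent optimisation was used earlier by Jedra and Proutiere (2020).

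**Corollary 1.** *Take $\varepsilon=1/(30\log(e\ell))$. For either target and every $M$ as in Theorem 4,*
$$\lim_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}=\mathcal T,$$
*and the expected running time is $O(L)\,\mathbb E[\tau_\delta]+o(\log(1/\delta))$.*

## 5 Discussions and Future Works

The Pareto front may have far more than $K$ faces, yet its closest alternative involves only $L+1$ arms. This is why the optimal constant appears at much milder confidence levels for the front than for Pareto arms.

Our results have limits. The oracles are polynomial in $K$ for fixed $L$, but exponential in $L$, and the $O(L)$ cost per sample holds only after amortisation. We do not claim that the powers of $L$, $\kappa$ and $1/\varepsilon$ are optimal. The constants are large, and we report no experiments. Sharpening these dependences and treating non-polyhedral cones are natural next steps.

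## Appendix A: Structures of Alternative Instances

### A.1 Proof of Lemma 1

We first prove three facts about perturbations in $\mathbb R^{L\times K}$.

**(a)** *If $S$ is exposed in $\Lambda$, then $S\in\mathcal F(\Lambda')$ for some $\Lambda'$ arbitrarily close to $\Lambda$.*

Let $z$ expose $S$, and take $z'\in\operatorname{int}\mathcal C^+$ close to $z$. Move each $\lambda_k$ along $z'$ so that $z'^\top\lambda_k'=z^\top\lambda_k$.

**(b)** *If $S$ is comparable in $\Lambda$, then $S\notin\mathcal F(\Lambda')$ for some $\Lambda'$ arbitrarily close to $\Lambda$.*

Choose $k$ with $v_k>0$, and add a small vector of $\operatorname{int}\mathcal C$ to $\lambda_k$. Then $\Lambda'v\in\operatorname{int}\mathcal C$. So no non-zero $z\in\mathcal C^+$ takes a constant value on the arms of $S$.

**(c)** *If $S=\operatorname{argmax}_kz^\top\lambda_k$ for a non-zero $z\in\mathcal C^+$, and $S$ is not comparable, then $S\in\mathcal F(\Lambda')$ for all $\Lambda'$ near $\Lambda$.*

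Fix $k_0\in S$ and let $Qy=(y^\top(\lambda_k-\lambda_{k_0}))_{k\in S\setminus\{k_0\}}$. If the convex cone $Q\mathcal C^+$ were not the whole space, some $a\ne0$ would satisfy $a^\top Qy\ge0$ on $\mathcal C^+$. Then $\sum_ka_k(\lambda_k-\lambda_{k_0})\in\mathcal C$, and $S$ would be comparable.

Hence $Q$ is onto. Linear maps commute with relative interiors of convex sets, so $Qy=0$ for some $y\in\operatorname{int}\mathcal C^+$. For small $s>0$, the interior vector $z+sy$ has argmax exactly $S$. The kernel of a surjective matrix varies continuously, so such a vector also exists for every nearby $\Lambda'$.

**Conclusion.** Suppose $\Lambda$ is not critical. By compactness of the unit sphere, every set exposed in a nearby $\Lambda'$ is exposed in $\Lambda$. By (c), every set exposed in $\Lambda$ lies in $\mathcal F(\Lambda')$. So $\mathcal F$ is constant near $\Lambda$.

Suppose $\Lambda$ is critical. Contracting all arms slightly towards one interior point of $\Theta$ keeps the instance critical and puts it in $(\operatorname{int}\Theta)^K$. By (a) and (b), the contracted instance is in $\mathcal B$. Since $\mathcal B$ is closed, $\Lambda\in\mathcal B$. ∎

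### A.2 Proof of Theorem 2

For $t\in[0,1]^K$, let $\lambda_k(t)=\mu_k+t_k(\lambda_k-\mu_k)$. The set of $t$ for which $\Lambda(t)$ is critical is non-empty and compact. Choose such a $t$ minimising $\sum_kt_k$, and put $\Lambda'=\Lambda(t)$.

Let $z$ expose a comparable set in $\Lambda'$. Write
$$c=\max_kz^\top\lambda_k',\qquad H=\{k:z^\top\lambda'_k=c\},\qquad U=\{k:t_k>0\}.$$
Then $U\subseteq H$, since otherwise we could slightly decrease $t_k$ for some $k\in U\setminus H$.

Suppose that $|U|\ge L+2$. There are two cases.

- Some $k\in U$ has $z^\top\mu_k\le c$. Setting $t_k=0$ leaves at least $L+1$ arms exposed by $z$.
- Every $k\in U$ has $z^\top\mu_k>c$. We can then decrease all the $t_k$, $k\in U$, until these arms share a level slightly above $c$. Now $z$ exposes $U$.

Both cases give a critical instance with smaller $\sum_kt_k$. Hence $|U|\le L+1$.

If $|H|\le L+1$, take $S=H$. Otherwise, take any $S$ of size $L+1$ with $U\subseteq S\subseteq H$. In either case $S$ is exposed and comparable. ∎

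### A.3 Proof of Lemma 2

We first record a consequence of locality. If $\Lambda\in\mathcal B$, or if $\Lambda$ is an alternative to $M$, then
$$f(w|M)\le\sum_{k\in U}w_kd(\mu_k,\lambda_k)\quad\text{for some $U$ with }|U|\le q.\tag{6}$$
For Pareto arms, take $U=[K]$. For the front, apply Theorem 2 to a point of $\mathcal B$ on the segment $[M,\Lambda]$, and use monotonicity of $d$ along rays.

Next, the three-point identity reads
$$d(x',y)=d(x,y)+(x'-x)^\top(\nabla\varphi(x)-\nabla\varphi(y))+d(x',x).$$
Since $\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\kappa\|x-y\|\le\kappa\sqrt{2d(x,y)}$, it gives
$$\sqrt{d(x',y)}\le\sqrt{d(x,y)}+\kappa\|x-x'\|/\sqrt2.\tag{7}$$

For $\Lambda\in\mathcal B$, apply (6) at $M'$, and then (7) and Minkowski's inequality. Taking the infimum over $\Lambda$ bounds $\sqrt{f(w|M')}-\sqrt{f(w|M)}$ as claimed. The other direction is symmetric. ∎

### A.4 Proof of Lemma 3

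We construct a critical $\Lambda'\in\Theta^K$ with
$$\lambda'_k=\lambda_k\ \ (k\in S),\qquad\|\lambda'_k-\hat\mu_k\|\le2r_k\ \ (k\in I'),\qquad\lambda_k'=\mu_k\ \ (k\notin A).$$
Note that $z^\top\hat\mu_k\le c$ for $k\notin S$, and $z^\top\mu_k\le c$ for $k\notin S\cup I$.

If $|I|\le L$, put $\lambda'_k=\hat\mu_k$ on $I'$. The set $S$ remains exposed and comparable.

If $|I|\ge L+1$, let $r=\min_{k\in I'}r_k$. For $k\in I'$, put
$$\lambda'_k=\hat\mu_k+(c+r-z^\top\hat\mu_k)z.$$
The displacement is at most $r+r_k\le2r_k$. Every $k\in I\setminus I'$ satisfies $z^\top\mu_k\le c+r_k\le c+r$. So the $L+1$ arms of $I'$ are exposed at level $c+r$, and $\Lambda'$ is critical.

For $k\in A$ we have $\sqrt{d(\mu_k,\lambda_k')}\le\sqrt{g_k}+3\kappa r_k/\sqrt2$. This follows from (7) on $S$, and from $\|\mu_k-\lambda'_k\|\le3r_k$ on $I'$. Now use (2), Minkowski's inequality and $|A|\le2q$. ∎

## Appendix B: The Oracles

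### B.1 Proof of Theorem 3

**Admissible pairs give witnesses.** In the instance (4), $z$ exposes $S$, and the cost is $\sigma_{S,G}^2/2$. The vector $v_k=w_kz^\top(\mu_k-\bar\mu_S)$, $k\in S$, is non-zero and sums to zero. It satisfies $\Lambda v=\Gamma_Sz-\sigma_{S,G}^2z$, so $S$ is comparable by (3). Since $M$ is not critical, members of $\mathcal F(M)$ have at most $L$ arms. Hence $|S|\le L+1$.

**Some admissible pair is optimal.** Put $\sigma^2=2f(w|M)>0$. The cost attains its minimum on the closure of the set of alternatives. By (a) and (b) of Appendix A.1, this closure contains every instance in which a set outside $\mathcal F(M)$ is exposed or a member of $\mathcal F(M)$ is comparable. Every minimiser is critical, since otherwise it could be moved towards $M$.

*Case 1: some minimiser exposes a set outside $\mathcal F(M)$.*

Choose a minimiser $\Lambda$ and a unit $z\in\mathcal C^+$ whose argmax set $S$ is outside $\mathcal F(M)$ and is as large as possible. Subject to this, let the face $G^*$ of $\mathcal C^+$ with $z\in\operatorname{relint}G^*$ have least dimension. The conjugate face $G=\mathcal C\cap(G^*)^\perp$ satisfies $G^\perp=\operatorname{span}G^*$.

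Let $c=\max_kz^\top\lambda_k$. By minimality, arms outside $S$ are unmoved, and arms in $S$ are projected onto $\{x:z^\top x=c\}$. The unmoved arms lie strictly below this hyperplane. So $(z,c)$ locally minimises $\sum_{k\in S}w_k(z^\top\mu_k-c)^2$ over unit $z\in\mathcal C^+$ and real $c$.

It follows that $c=z^\top\bar\mu_S$, and that $z$ locally minimises the Rayleigh quotient of $\Gamma_S$ on $\mathcal C^+\setminus\{0\}$. The first-order condition is $\Gamma_Sz-\sigma^2z\in\mathcal C$. On the subspace $G^\perp$, a local minimum of a Rayleigh quotient is global. Hence $\sigma^2$ is the least positive eigenvalue of $P_G\Gamma_SP_G$, with eigenvector $z$.

If this eigenvalue were multiple, we could rotate $z$ towards $-z$ in its eigenspace. Since $-z\notin\mathcal C^+$, there is a first time when $z$ reaches the relative boundary of $G^*$ or an arm outside $S$ reaches the level $z^\top\bar\mu_S$. At that time (4) is still a minimiser, contradicting the choice of $S$ or $G^*$. Thus $(S,G)$ is admissible.

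Finally, some $k\in S$ has $z^\top\mu_k<c$, because $\sigma>0$. Resetting $\lambda_k=\mu_k$ lowers the cost and leaves $S\setminus\{k\}$ exposed. Hence $S\setminus\{k\}\in\mathcal F(M)$.

*Case 2: every set exposed in a minimiser belongs to $\mathcal F(M)$.*

Minimisers are critical, so some maximal $S\in\mathcal F(M)$ is comparable in a minimiser. Then $f(w|M)$ is the least cost of making $S$ comparable.

Let $X$ have rows $\sqrt{w_k}(\mu_k-\bar\mu_S)^\top$ for $k\in S$, so that $\Gamma_S=X^\top X$. Let $E=\{a\in\mathbb R^S:\sum_k\sqrt{w_k}a_k=0\}$, which contains the range of $X$. For a unit $a\in E$ and $v_k=\sqrt{w_k}a_k$, we have $Mv=X^\top a$. By Cauchy–Schwarz, shifting $Mv$ by $y$ costs at least $\|y\|^2/2$, with equality for $\lambda_k=\mu_k+a_ky/\sqrt{w_k}$. Therefore
$$\sigma=\min_{a\in E,\ \|a\|=1}\operatorname{dist}(X^\top a,\mathcal C).$$

Choose a minimiser $a$ whose nearest point $x\in\mathcal C$ lies in the relative interior of a face $G$ of least dimension. Write $P=P_G$ and $x-X^\top a=\sigma z$. The optimality conditions for projection onto a cone give $z\in\mathcal C^+$ and $z\perp x$, hence $z\perp G$. So $PX^\top a=-\sigma z$ and $(I-P)X^\top a=x$.

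For every unit $a'\in E$ with $(I-P)X^\top a'\in G$,
$$\sigma\le\operatorname{dist}(X^\top a',\mathcal C)\le\|PX^\top a'\|.\tag{8}$$
This applies near $a$. So $\sigma^2$ is the least eigenvalue of $XPX^\top$ on $E$, with eigenvector $a$.

Suppose it were multiple, and rotate $a'$ from $a$ to $-a$ in its eigenspace. While $(I-P)X^\top a'\in G$, equality holds in (8). That point is then the nearest point of $\mathcal C$, and it lies in $\operatorname{relint}G$ by the choice of $G$. It therefore never leaves $\operatorname{relint}G$. At $a'=-a$ we obtain $-z\in\mathcal C^+$, which is impossible.

The matrices $XPX^\top$ and $P\Gamma_SP$ have the same positive eigenvalues, with multiplicities. So $\sigma^2$ is the simple least positive eigenvalue of $P\Gamma_SP$. From $XPX^\top a=\sigma^2a$ we get $Xz=-\sigma a$. Consequently,
$$P\Gamma_SPz=\sigma^2z,\qquad\Gamma_Sz-\sigma^2z=-\sigma x\in-\mathcal C,$$
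and the minimiser $\lambda_k=\mu_k+\sigma a_kz/\sqrt{w_k}$ is exactly (4).

It remains to show that $z$ exposes $S$. Instances on $[M,\Lambda)$ cost less than $f(w|M)$, so they have front $\mathcal F(M)$. By compactness, some $z'$ exposes $S$ in $\Lambda$. Every vector of $[z',z]$ is a non-zero element of $\mathcal C^+$ that is constant on $S$. If $z$ did not expose $S$, one of these vectors would expose a strict superset of $S$. By maximality of $S$, this contradicts the hypothesis of Case 2. ∎

The set $\mathcal B$ is a finite union of boundaries of semialgebraic sets, so it has Lebesgue measure zero. Theorem 3 therefore applies almost surely at every Gaussian call made by LoPPE.

### B.2 Proof of Proposition 1

Write $f=f(w|M)$, and fix a budget $\xi>0$. In an instance of cost at most $\xi$, each $\lambda_k$ lies in $\Theta\cap(\mu_k+[-s_k,s_k]^L)$, where $s_k=\sqrt{2\xi/w_k}$.

Cut this region into at most $\lceil32\kappa KL/\varepsilon\rceil^L$ boxes of side at most $\varepsilon s_k/(16\kappa KL)$. On the region, $\|\nabla_yd(\mu_k,y)\|\le\kappa\sqrt Ls_k$. So $w_kd(\mu_k,\cdot)$ varies by at most $\varepsilon\xi/(8K)$ on each box. We now build a list of candidates.

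*The front.* Enumerate the sets $S$ with $|S|\le L+1$, and one box for each arm of $S$. The existence of a local witness in these boxes is a system of $O(K+m+L^2)$ conditions of degree at most two, in the $O(L^2)$ unknowns $(\lambda_S,z,c,v)$. A system of $s$ such conditions in $n$ unknowns can be decided, and a solution found, in $s^{n+1}2^{O(n)}$ operations (Basu et al., 1996). Keep one solution for each feasible choice.

*Pareto arms.* As in Crepon et al. (2024), either an arm leaves the Pareto set or an arm enters it.

For the first event, enumerate $i\in\mathcal P(M)$, another arm $j$, and a box for each. Linear programming finds points with $\lambda_j-\lambda_i\in\mathcal C\setminus\{0\}$ if they exist. Leave the other arms unmoved.

For the second event, fix $k\notin\mathcal P(M)$. A box $Q$ contains a point that does not dominate $x$ if and only if $x\in Q$ or $\min_{y\in Q}W_iy<W_ix$ for some row $W_i$. These conditions are constant on the cells, of all dimensions, of the arrangement formed by all grid hyperplanes and all hyperplanes $\{x:W_ix=\min_QW_iy\}$. Choose one position $x$ for arm $k$ in each cell within its region. For each other arm, among its boxes containing a point that does not dominate $x$, take the one with the cheapest centre and choose such a point there.

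In both cases the work is $(m\kappa KL/\varepsilon)^{O(L^2)}$. If $f<\xi$, compare with a near-optimal alternative, or with a near-optimal local witness from Theorem 2. Each arm loses at most twice the variation on a box, so the cheapest candidate costs at most $f+\varepsilon\xi/4$.

Try $\xi=1/T,2/T,4/T,\dots$ until the cheapest candidate costs at most $\xi$. At that point its cost is at most $f+\varepsilon\xi/4$. If $\xi=1/T$, this gives (5). Otherwise, failure at $\xi/2$ forces $f\ge\xi/4$, which gives (5) and bounds the number of trials. ∎

## Appendix C: Concentration Result

For a sample mean $\hat\mu$ with expectation $\mu\in\Theta$, its *retraction* is the last point of the segment from $\mu$ to $\hat\mu$ that lies in $\Theta$. The retraction equals $\hat\mu$ if $\hat\mu\in\Theta$, and also if the retraction is interior to $\Theta$.

**Lemma 4.** *The retraction $x$ of a mean of $N$ samples satisfies $\mathbb E\exp\big((1-\varepsilon)Nd(x,\mu)\big)\le e^\gamma$.*

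*Proof.* Let $Y$ be a maximal $s$-separated subset of $\Theta$, where $s^2=2/(\kappa N)$. For $y\in Y$, with natural parameter $\theta_y$, define the affine function
$$a_y(u)=(\theta_y-\theta_\mu)^\top u-\psi(\theta_y)+\psi(\theta_\mu).$$
The likelihood ratio $Z_y=e^{Na_y(\hat\mu)}$ has mean one. On $\Theta$ we have $a_y(u)=d(u,\mu)-d(u,y)$. Since $a_y(\mu)\le0$, it follows that $a_y(x)\le\max\{0,a_y(\hat\mu)\}$.

Choose $y\in Y$ within distance $s$ of $x$. Then $Nd(x,y)\le1$, so $e^{Nd(x,\mu)}\le e(1+Z_y)$. Also $Nd(x,\mu)\ge N\|y-\mu\|^2/4-1$. Summing over the possible $y$ gives
$$\mathbb E\,e^{(1-\varepsilon)Nd(x,\mu)}\le2e^2\sum_{y\in Y}e^{-\varepsilon N\|y-\mu\|^2/4}.$$

The balls $\mathbb B(y,s/2)$ have disjoint interiors and volume at least $(s/\sqrt L)^L$. On each ball, $\|y-\mu\|^2\ge\|u-\mu\|^2/2-s^2/4$. So the sum is at most
$$e^{1/8}\Big(\frac{\sqrt L}s\Big)^L\int e^{-\varepsilon N\|u\|^2/8}\,du=e^{1/8}\Big(\frac{4\pi\kappa L}\varepsilon\Big)^{L/2}.$$
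Finally, $2e^{17/8}<e^3$ and $4\pi<13$. ∎

## Appendix D: Sample Complexity of LoPPE

### D.1 Stopping Criterion

Suppose LoPPE stops in phase $j$. Since $V\ge4/T$, inequality (5) gives
$$f(w|\tilde M)\ge\frac{1-6\varepsilon-\varepsilon/4}{1+\varepsilon}V\ge(1-8\varepsilon)V.$$
As $N_k\ge nw_k$, it follows that $f(N|\tilde M)\ge c_j$.

If the output is wrong, then $M$ is an alternative to $\tilde M$. By (6), some $U$ of size $\min\{q,K\}$ satisfies $\sum_{k\in U}N_kd(\tilde\mu_k,\mu_k)\ge c_j$.

Conditionally on the past, the test uses fixed sample sizes and independent arms. Lemma 4, Markov's inequality and a union bound give an error probability of at most
$$K^qe^{q\gamma-(1-\varepsilon)c_j}=\frac\delta{2j^2}.$$
The sum over $j$ is less than $\delta$.

### D.2 Clean Phases

A phase involves at most $K(R+2)$ sample means: for each arm, one for each batch count in $\{n_0,\dots,n_0+R\}$, and one in the test. Call the phase *clean* if each of them, based on $N$ samples, has its retraction within $\sqrt{4\beta/N}$ of the true mean.

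By Lemma 4, each condition fails with probability at most $e^{\gamma-\beta}$. So, given the past, a phase is unclean with probability at most $\alpha=1/(4\ell)$.

Fix a clean phase and an optimal allocation $\omega^\star$. Whenever Step 2(a) passes, $\|\hat\mu_k-\mu_k\|\le r_k$ for all $k$. The choice of $b$ gives
$$9\kappa^2q\,r_k^2\le\frac K{Tn_k}.\tag{9}$$
If $T\ge K/\rho^2$, then $3r_k<\rho$. All retractions in Step 2 are then interior to $\Theta$, and Step 2(a) always passes.

**Lemma 5.** *Suppose a clean phase completes all $R$ rounds. Then every round satisfies*
$$\sqrt{f(w_t|M)}\ge\sqrt{f(w_t|\hat M_t)}-\varepsilon/\sqrt T,\tag{10}$$
*and all but at most $\varepsilon R$ rounds satisfy*
$$\sqrt{\langle\omega^\star,g_t\rangle}\ge1/\sqrt{\mathcal T}-\varepsilon/\sqrt T.\tag{11}$$

*Proof.* For Pareto arms, $q=K$, and (9) gives $\kappa r_k\le\varepsilon/\sqrt T$. Both inequalities then hold in every round, by Lemma 2 and $f(\omega^\star|\hat M_t)\le\langle\omega^\star,g_t\rangle$.

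For the front, (9) shows that
$$u_k\le\eta n_k\quad\Longrightarrow\quad3\kappa\sqrt{q\,u_k}\,r_k\le\varepsilon/\sqrt T.\tag{12}$$

Initially $w_{1,k}\le2/K\le\eta n_0$. An update increases $p_k$ by at most $\eta p_kh_{t,k}\le\eta$. It can increase $p_k$ only if $g_{t,k}>0$, and then $k\in A_t$, so $n_k$ increases by one. Thus $w_{t,k}\le\eta n_k$ in every round. Lemma 2 and (12) give (10).

By Lemma 3 and (12), inequality (11) holds unless some $k\in A_t$ has $n_k<\omega^\star_k/\eta$. Such a round increments $n_k$, which starts at $n_0\ge1$. So there are at most $\sum_k\omega_k^\star/\eta=1/\eta\le\varepsilon R$ such rounds. ∎

**Lemma 6.** *If a clean phase with $T\ge\mathcal T$ completes all $R$ rounds, then $V\ge(1-5\varepsilon)/\mathcal T$.*

*Proof.* We have $\langle p,h_t\rangle\le1$ and $\eta h_{t,k}\le\eta/w_{t,k}\le\varepsilon$. Since the final $p_k$ is at most one,
$$\sum_t\log(1+\eta h_{t,k})\le\log K+\eta R.$$
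Using $\log(1+x)\ge x/(1+\varepsilon)$ on $[0,\varepsilon]$ and $\log K\le\varepsilon\eta R$, we get $\sum_th_{t,k}\le(1+\varepsilon)^2R$ for every $k$.

Each round satisfying (11) has $\langle\omega^\star,g_t\rangle\ge(1-\varepsilon)^2/\mathcal T$, and in particular $0<V_t\le V$. Averaging with weights $\omega^\star$ gives
$$(1+\varepsilon)^2R\ge\sum_t\langle\omega^\star,h_t\rangle\ge\frac{(1-\varepsilon)^3R}{\mathcal TV}.$$
The claim follows from $(1-\varepsilon)^3/(1+\varepsilon)^2\ge1-5\varepsilon$. ∎

**Lemma 7.** *If a clean phase reaches Step 4, then $V\ge(1-5\varepsilon)/\mathcal T$ and LoPPE stops.*

*Proof.* Here $V\ge4/T$. At the selected round, (5) gives $f(w|\hat M_t)\ge(1-\varepsilon)^2V$. Then (10) gives
$$\sqrt{f(w|M)}\ge(1-2\varepsilon)\sqrt V.$$
The weights $w$ sum to $1+\varepsilon$, so $f(w|M)\le(1+\varepsilon)/\mathcal T$. Together with $V\ge4/T$, this implies $T\ge\mathcal T$, and Lemma 6 applies.

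Let $r^0=\sqrt{4\beta/(bn_0)}$. Since Step 2(a) passed in the first round, $\mathbb B(\mu_k,r^0)\subseteq\Theta$. As $N_k>bn_0$, the retractions in the test are interior to $\Theta$. Hence $\tilde M\in\Theta^K$ and $w_k\|\tilde\mu_k-\mu_k\|^2\le4\beta/n$. By Lemma 2 and the choice of $n$,
$$\sqrt{f(w|\tilde M)}\ge(1-2\varepsilon)\sqrt V-\kappa\sqrt{2q\beta/n}\ge(1-3\varepsilon)\sqrt V.$$
The oracle value is at least $f(w|\tilde M)\ge(1-6\varepsilon)V$, so the test passes. ∎

### D.3 Proof of Theorem 4

Correctness was shown in Appendix D.1. Let $J$ be the first index with $T_J\ge\max\{8\mathcal T,K/\rho^2\}$. Then $T_J\le16\bar{\mathcal T}$ and $J=O(\log(2\bar{\mathcal T}/K))$.

A clean phase $j\ge J$ completes all its rounds. By Lemma 6 it has $V\ge4/T_j$, so by Lemma 7 it stops. Therefore phase $J+i$ is reached with probability at most $\alpha^i$. Each phase makes at most $R+1$ oracle calls, which proves the bound on their number.

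Phase $j$ uses at most $(1+\varepsilon)n+O(DT_j)$ samples, with the first term present only if it reaches Step 4. Indeed, the other samples number at most $(2Kn_0+2qR)b+K$ for the front, and $2Kn_0b+K$ for Pareto arms. The numerator of $n$ equals
$$\frac{\log(1/\delta)}{1-\varepsilon}+O(D+\log j).$$
Since $V\ge4/T_j$, every test has $n=O(T_j(\ell+D+\log j))$.

We add four contributions.

1. The terms $O(DT_j)$ for $j\le J$ sum to $O(D\bar{\mathcal T})$.
2. At most one clean phase $j\le J$ reaches Step 4. We have $\frac{1+\varepsilon}{(1-\varepsilon)(1-8\varepsilon)(1-5\varepsilon)}\le\frac1{1-15\varepsilon}\le1+30\varepsilon$. So, by Lemma 7, its test has
$$(1+\varepsilon)n\le(1+30\varepsilon)\mathcal T\log(1/\delta)+O(\mathcal T(D+\log J)).$$
3. Tests in unclean phases $j\le J$ contribute $O(\alpha T_J(\ell+D+\log J))$ in expectation.
4. Later phases contribute $\sum_{i\ge1}(2\alpha)^i\,O(T_J(\ell+D+\log(J+i)))$.

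Since $\alpha\le1/4$ and $\alpha\ell=1/4$, the last two contributions are $O(\bar{\mathcal T}(D+\log J))$. ∎

### D.4 Proof of Corollary 1

With this choice, $\varepsilon\to0$ and $D$ is polynomial in $\log(e\ell)$. The limit follows from Theorems 1 and 4.

For the running time, moving all arms to one of their means gives a point of $\mathcal B$. So at each call, $f(w|\hat M)\le\kappa\max_{i,k}\|\hat\mu_i-\hat\mu_k\|^2$. The largest squared error among the sample means of a phase has expectation at most $KL(R+2)$.

Fix the instance. By Proposition 1 and Jensen's inequality, once phase $j$ is reached, its calls have expected cost $O(j)\cdot(\log(e\ell))^{O(L^2)}$. The phase index has a geometric tail beyond $J$, so the total is $o(\ell)$. ∎

## Appendix E: Proof of Proposition 2

We use the standard device of hiding one informative arm among many. Put
$$x=\log(1/\delta)\ge4,\qquad\Delta=\frac1{100\sqrt K},\qquad t=\lfloor1000Kx\rfloor .$$
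Let $M^0$ have $\mu_i=(i,-i,0)$ for $i<K$, and $\mu_K=(-K,-K,-\Delta)$. For $i<K$, obtain $M^i$ by raising the third coordinate of arm $i$ to $99\Delta$. All these instances have Pareto arms $[K-1]$.

**Characteristic time of $M^i$.** Raising the third coordinate of arm $K$ by slightly more than $100\Delta$ changes the answer. Hence $\mathcal T\ge2K$.

Conversely, an alternative must close a gap of at least $1$ in one of the first two coordinates, or the gap $100\Delta$ between arms $i$ and $K$ in the third. Closing a gap $s$ between arms of weights $a,a'$ costs at least $s^2/(2/a+2/a')$. Give every arm weight $1/(3K)$, and add $1/3$ to each of the arms $i$ and $K$. Both options then cost at least $1/(12K)$, so $\mathcal T\le12K$.

**The algorithm is slow on $M^0$.** Raising the third coordinate of arm $K$ by $2\Delta$ makes it Pareto optimal. The divergence between the two laws of the observations up to time $t\wedge\tau_\delta$ is at most $2\Delta^2t\le x/5$.

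Apply data processing to the event of returning $[K-1]$ by time $t$, together with $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. Adding the probability of a wrong answer gives
$$\mathbb P_{M^0}(\tau_\delta\le t)\le\frac15+\frac{\log2}x+\delta\le\frac12 .$$

**It cannot distinguish $M^0$ from every $M^i$.** Under $M^0$, some arm $i<K$ has at most $t/(K-1)$ expected pulls by time $t\wedge\tau_\delta$. The divergence from $M^0$ to $M^i$ over this period is at most
$$\frac{(99\Delta)^2t}{2(K-1)}\le\frac{500x}{K-1}=\frac18 .$$
Pinsker's inequality gives $\mathbb P_{M^i}(\tau_\delta>t)\ge1/4$. Therefore $\mathbb E_{M^i}[\tau_\delta]\ge250Kx\ge20\,\mathcal Tx$. ∎
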